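# Infeasible local minimizers and a sharp threshold for the filter method in static output feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the filter method of Gómez and Ramírez assumes bounded iterates and allows the restoration phase to fail. We study how far these two reservations can be removed for the static output feedback problem on which the method was tested, with the Lyapunov residual measured in the Frobenius norm. Every gain that leaves one closed-loop eigenvalue in $(0,1/2)$, and the others in the open left half-plane, yields an infeasible local minimizer of the constraint violation. If the initial filter caps the violation below 1, the starting gain is stabilizing and restoration minimizes exactly over the Lyapunov matrix, then restoration never fails. For single-input or single-output plants and bounded model Hessians, the iterates are then also bounded. With any cap above 1, the same method can fail on a scalar plant from a feasible point.

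**Mathematical subject classification:** 90C30, 90C55, 93B52.

**Key words:** nonlinear semidefinite programming, filter methods, restoration phase, static output feedback.

## 1 Introduction

This paper concerns the static output feedback problem

$$\min_{x=(F,L)}\{f(x);\ H(x)=0,\ G(x)\preceq 0\},\tag{SOF}$$

where $A_F=A+BFC$, $Q_F=I+(FC)^\top FC$ and

$$f(x)=\operatorname{tr}(LQ_F),\qquad H(x)=A_FL+LA_F^\top+I,\qquad G(x)=\operatorname{diag}(H(x)-I,\,-L).$$

The *plant* consists of $A\in\mathbb R^{m\times m}$, a matrix $B\in\mathbb R^{m\times n_u}$ of full column rank and a matrix $C\in\mathbb R^{n_y\times m}$ of full row rank. The unknowns are the *gain* $F\in\mathbb R^{n_u\times n_y}$ and the symmetric matrix $L\in S^m$. A gain is *stabilizing* if all eigenvalues of $A_F$ have negative real part. The case $C=I$ is called state feedback.

Gómez and Ramírez [8] extended the filter SQP method of Fletcher, Leyffer and Toint [7] to nonlinear semidefinite programs, and tested it on (SOF). Their measure of infeasibility is

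$$\theta(x)=\|H(x)\|+\lambda_1(G(x))_+,\tag{1}$$

where $\lambda_1$ is the largest eigenvalue. They do not specify how $H$ is written as a vector. We use the isometric choice, so that $\|\cdot\|$ is the Frobenius norm.

The main theorem of [8] assumes that the iterates stay in a compact set, and one of its outcomes is a failure of the restoration phase. Remark 5 of that paper identifies infeasible local minimizers of $\theta$ as an obstacle. Its experiments report both restoration failures and iterates that violate the matrix inequalities. Convergence to a stationary point of the violation remains a possible outcome in recent results of the same kind, see [9].

Methods that stay feasible for (SOF) are better understood. After $L$ is eliminated, the objective has compact sublevel sets, and descent methods converge globally from a stabilizing gain [6, 13]. Leibfritz and Mostafa [10] keep the matrix inequalities strict by means of a barrier. These arguments do not cover a filter method, which can increase both $f$ and $\theta$.

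On the negative side, Wächter and Biegler [14] constructed a small nonlinear program on which a class of interior point methods never approaches feasibility. Static output feedback stabilization was recently shown to be NP-hard [2, 11]. These results concern specially built instances, and the hardness results do not apply to state feedback, which is a convex problem in suitable variables [4].

Our aim is to determine when the two reservations in [8] can be removed for (SOF). The initial filter of that method imposes a bound $\theta\le\beta u$ on all iterates, where $\beta$ and $u$ are parameters. We prove the following.

* For every plant, $\min_L\theta(F,L)=\sqrt\nu$ on an explicit open set $\mathcal P_\nu$ of gains with $\nu$ unstable eigenvalues. Each of these gains yields an infeasible local minimizer (Theorem 6), and these minimizers attract descent routines with short steps (Theorem 8). The set $\mathcal P_1$ is nonempty for every controllable state feedback plant.
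* Suppose that $\beta u<1$, the starting gain is stabilizing, the model Hessians are bounded and restoration minimizes exactly in $L$. Then restoration never fails. For single-input or single-output plants, compactness need not be assumed. The same holds for any plant if the maximal trust region radius is small enough (Theorem 15).
* For every choice of parameters with $\beta u>1$, this conclusion is false, even for a scalar plant and a feasible starting point (Theorem 17).

We know of no earlier description of these minimizers or of this threshold, and of no convergence theorem for a filter method on (SOF) that does not assume boundedness.

Section 2 collects facts about the Lyapunov equation. Section 3 recalls the algorithm and defines the restoration routines. Section 4 studies the function $\theta$, Section 5 proves the two sides of the threshold, and Section 6 lists what remains open.

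## 2 Preliminaries

We write $X\cdot Y=\operatorname{tr}(XY)$ for symmetric matrices, and $\|\cdot\|_2$ for the spectral norm. The coordinates of $x\in\mathbb R^n$ are the entries of $F$ and the upper triangular entries of $L$. Let $\mathcal L_F(X)=A_FX+XA_F^\top$. The letter $c$ denotes positive constants that may change from line to line.

The first lemma is a form of the classical Lyapunov and inertia theorems [12].

**Lemma 1.**

(a) *If $\lambda_1(H(x))<1$, then $L$ is nonsingular, and $L\succeq0$ if and only if $F$ is stabilizing.*

(b) *If $F$ is stabilizing, then $\mathcal L_F$ is invertible, $L_F:=-\mathcal L_F^{-1}(I)\succ0$, and $\pm\mathcal L_F^{-1}(Z)\preceq\|Z\|L_F$ for all $Z\in S^m$. In particular,*

$$(1-\|H(x)\|)L_F\preceq L\preceq(1+\|H(x)\|)L_F.\tag{2}$$

**Proof.** For stabilizing $F$ we have $\mathcal L_F^{-1}(Z)=-\int_0^\infty e^{tA_F}Ze^{tA_F^\top}dt$. This gives (b), because $L-L_F=\mathcal L_F^{-1}(H)$. It also gives $L=\mathcal L_F^{-1}(H-I)\succ0$ when $\lambda_1(H)<1$.

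If $Lw=0$ for a unit vector $w$, then $w^\top Hw=1$. If $L\succeq0$ and $w$ is a unit left eigenvector of $A_F$ whose eigenvalue satisfies $\operatorname{Re}\lambda\ge0$, then $w^*Hw=1+2\operatorname{Re}\lambda\,w^*Lw\ge1$. Both are impossible when $\lambda_1(H)<1$. $\square$

Thus the feasible points are exactly the pairs $(F,L_F)$ with $F$ stabilizing. At these points $G\prec0$ and $DH$ is onto. Hence the Mangasarian–Fromovitz condition (MFCQ) holds at every feasible point, and the strict inequalities written in [8] define the same feasible set.

For stabilizing $F$ let $J(F)=f(F,L_F)$. The next lemma extends the known coercivity of $J$ [6, 13] to infeasible points.

**Lemma 2.** *For each $s\in[0,1)$ there is $c$ such that $L\succeq0$ and $\|H(x)\|\le s$ imply*

$$1+\|F\|+\|L\|+\|L^{-1}\|_2\le c\,f(x).\tag{3}$$

*Moreover, there is a positive integer $p$, depending only on the plant, such that $\|\nabla J(F)\|\ge J(F)^{-p}$ whenever $J(F)$ is large enough.*

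**Proof.** Let $v$ be a unit eigenvector for the least eigenvalue $\mu$ of $L$. From $1+2\mu\,v^\top A_Fv=v^\top Hv\le s$ we get $2\mu\|A_F\|_2\ge1-s$. Since $C$ has full row rank,

$$f(x)\ge\mu(1+\|FC\|^2)\ge c\,(1+\|F\|).$$

Together with $f(x)\ge\operatorname{tr}L$ and the bound on $\mu$, this proves (3).

The feasible set is closed, so (3) shows that $J$ has compact level sets. Since $J$ is rational, it has finitely many critical values by the semialgebraic Sard theorem [3]. Hence $R\mapsto\max\{1/\|\nabla J(F)\|;\ J(F)=R\}$ is a finite semialgebraic function for large $R$. Such a function is eventually bounded by a power of $R$ [3, Section 2.6]. $\square$

## 3 The Filter-SDP Algorithm

For a step $d=(d_F,d_L)$ put $D=Bd_FC$. The subproblem $QP(x,\rho)$ of [8] is

$$\begin{aligned}\min_d\quad&q(d):=\nabla f(x)^\top d+\tfrac12d^\top Wd\\ \text{s.t.}\quad&\mathcal L_F(L+d_L)+DL+LD^\top+I=0,\\&L+d_L\succeq0,\qquad\|d\|_\infty\le\rho,\end{aligned}\tag{4}$$

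where $W=W_k$ is the model Hessian at iteration $k$. The linearization of the first block of $G$ equals $-I$ and is omitted. Since $H$ is quadratic, every feasible $d$ satisfies

$$H(x+d)=Dd_L+d_LD^\top,\qquad H(x+td)=(1-t)H(x)+t^2H(x+d)\quad(t\in\mathbb R).\tag{5}$$

Fix $0<\gamma<\beta<1$, $\sigma\in(0,1)$, $u>0$ and $0<\bar\rho<\rho^{\max}$. Write $\theta_k=\theta(x_k)$ and $f_k=f(x_k)$. A point $x$ is *acceptable* to a pair $(\theta_j,f_j)$ if

$$\theta(x)\le\beta\theta_j\quad\text{or}\quad f(x)+\gamma\theta(x)\le f_j.$$

The *filter* is a set of pairs, initially $\{(u,-\infty)\}$. We keep dominated pairs, which does not affect acceptability. The *restoration phase* looks for a point $x$ acceptable to the whole filter and a radius $\rho\in[\bar\rho,\rho^{\max}]$ for which $QP(x,\rho)$ is feasible. Its first call, at the starting point $x_0$, supplies $x_1$.

**Iteration $k$** begins with $x_k$ and some $\rho\in[\bar\rho,\rho^{\max}]$.

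1. If $QP(x_k,\rho)$ is infeasible, add $(\theta_k,f_k)$ to the filter and end the iteration by obtaining $x_{k+1}$ from the restoration phase.
2. If $d=0$ is a critical (KKT) point of $QP(x_k,\rho)$, stop. Otherwise let $d$ be an optimal solution.
3. Halve $\rho$ and return to 1 if $x_k+d$ is not acceptable to the filter or to $(\theta_k,f_k)$. Do the same if $q(d)<0$ and $f(x_k+d)>f_k+\sigma q(d)$.
4. Set $x_{k+1}=x_k+d$. If $q(d)\ge0$, add $(\theta_k,f_k)$ to the filter.

An iteration is of *$\theta$-type* if it adds a pair, and of *$f$-type* otherwise. Iterations of $f$-type decrease $f$. Each iterate is acceptable to all earlier entries, and in particular $\theta_k\le\beta u$. Let $\tau_k$ be the least $\theta$-value in the filter after iteration $k$, with $\tau_0=u$.

We use the following results, whose MFCQ hypothesis was verified in Section 2.

**Theorem 3** ([8, Lemmas 6 and 9, Theorem 16]).

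(a) *$\tau_k>0$ for all $k$.*

(b) *If infinitely many pairs enter the filter and their $f$-values are bounded below, then their $\theta$-values tend to zero.*

(c) *If $\{x_k\}$ and $\{W_k\}$ are bounded, then either a restoration phase fails, or the algorithm stops at a critical point, or some accumulation point of $\{x_k\}$ is critical.*

In [8], restoration is carried out by minimizing $\theta$, but no routine is prescribed. We say that a routine is of *type $(a,b)$*, with $a>0$ and $b\ge0$, if it starts from the current point $y_0$ and generates points $y_j=(F_j,L_j)$ with

$$\theta(y_{j+1})+a\|F_{j+1}-F_j\|^2\le\inf_L\big\{\theta(F_j,L)+b\|L-L_j\|^2\big\}.\tag{6}$$

It returns the first $y_j$ that meets the two requirements of the restoration phase, and it fails if there is none. Note that $\theta(F,\cdot)$ is convex and that $\theta(y_j)$ is nonincreasing.

**Remark 4.** Condition (6) covers several standard methods.

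* The proximal point method satisfies it with $a=b$.
* Proximal alternating minimization, first in $L$ and then in $F$, satisfies it. Exact minimization in $L$ corresponds to $b=0$.
* The regularized Gauss–Newton method linearizes $H$ and $G$ in (1) and adds $b(\|d_F\|^2+\|d_L\|^2)$. It satisfies (6) with $a=b-2\|B\|_2\|C\|_2$ when this number is positive. Indeed, the linearization is exact for $d_F=0$, and in general it changes $\theta$ by at most $4\|D\|\,\|d_L\|$.

## 4 Infeasible local minimizers

Suppose that $A_F$ has $\nu\ge1$ eigenvalues in the open right half-plane, counted with multiplicity, and the others in the open left half-plane. Let the columns of $E\in\mathbb R^{m\times\nu}$ be an orthonormal basis of the unstable invariant subspace of $A_F^\top$. Put

$$\Pi=EE^\top,\qquad N=E^\top A_FE,\qquad S=N+N^\top,$$

so that $E^\top A_F=NE^\top$. We denote by $\mathcal P_\nu$ the set of such gains for which

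$$S\succ0\quad\text{and}\quad\operatorname{tr}S<\sqrt\nu.\tag{7}$$

The projector $\Pi$ depends continuously on $F$, so $\mathcal P_\nu$ is open. For $\nu=1$, condition (7) only says that the unstable eigenvalue lies in $(0,1/2)$.

The next lemma extends the notation $L_F$ to these gains.

**Lemma 5.** *For $F\in\mathcal P_\nu$ there is a unique $L_F\in S^m$ with $L_F\Pi=0$ and $H(F,L_F)=\Pi$. It is positive semidefinite and continuous in $F$, and*

$$\theta(F,L)\ge\theta(F,L_F)=\sqrt\nu\qquad\text{for all }L\in S^m.$$

*For each compact $U\subset\mathcal P_\nu$ there is $\kappa>0$ such that*

$$\|L-L_F\|^2\le\kappa\,\theta(F,L)\big(\theta(F,L)-\sqrt\nu\big)\qquad\text{for all }F\in U,\ L\in S^m.\tag{8}$$

**Proof.** Complete $E$ to an orthogonal matrix $(V,E)$. Then $A_FV=VA_s$, where $A_s$ has the stable eigenvalues of $A_F$. A symmetric $X$ with $X\Pi=0$ has the form $VZV^\top$, and

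$$\mathcal L_F(X)=V(A_sZ+ZA_s^\top)V^\top.$$

Hence the linear map $X\mapsto(\mathcal L_F(X),X\Pi)$ is injective. It takes the value $(\Pi-I,0)$ at $L_F=VZV^\top$, where $Z\succ0$ solves $A_sZ+ZA_s^\top+I=0$. (If $\nu=m$, then $L_F=0$.) The map depends continuously on $F$, and therefore so does $L_F$. Since $G(F,L_F)=\operatorname{diag}(\Pi-I,-L_F)\preceq0$, we have $\theta(F,L_F)=\|\Pi\|=\sqrt\nu$.

Now let $L$ be arbitrary. Put $e=\lambda_1(G(F,L))_+$ and $L'=L+eI$, so that $L'\succeq0$. From $E^\top A_F=NE^\top$ we get

$$\Pi\cdot H=\nu+S\cdot(E^\top L'E)-e\operatorname{tr}S.\tag{9}$$

As $\|H\|\ge\Pi\cdot H/\sqrt\nu$, it follows from (7) that

$$\delta:=\theta-\sqrt\nu\ \ge\ \frac{S\cdot(E^\top L'E)}{\sqrt\nu}+\Big(1-\frac{\operatorname{tr}S}{\sqrt\nu}\Big)e\ \ge\ 0.\tag{10}$$

It remains to prove (8). All constants below are uniform for $F\in U$. By (10), both $e$ and $\operatorname{tr}(E^\top L'E)$ are at most $c\delta$. Using (9) and $\theta\ge1$,

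$$\|H-\Pi\|^2=\|H\|^2-2\,\Pi\cdot H+\nu\le\theta^2-\nu+2e\operatorname{tr}S\le c\,\delta\theta.$$

Let $X=L-L_F$. Then $\mathcal L_F(X)=H-\Pi$ and $XE=L'E-eE$. Also,

$$\|L'E\|^2\le\|L'\|_2\operatorname{tr}(E^\top L'E)\le c\,\delta(\|X\|+\theta).$$

The injectivity above is uniform on $U$, so

$$\|X\|^2\le c\big(\|H-\Pi\|^2+\|XE\|^2\big)\le c\,\delta(\theta+\|X\|).$$

Since $c\delta\|X\|\le\frac12\|X\|^2+\frac12c^2\delta^2$ and $\delta\le\theta$, inequality (8) follows. $\square$

**Theorem 6.** *For every plant and every $F\in\mathcal P_\nu$, the point $(F,L_F)$ is an infeasible local minimizer of $\theta$, with value $\sqrt\nu$.*

**Proof.** By Lemma 5 it minimizes $\theta$ on the open set $\mathcal P_\nu\times S^m$. $\square$

On $\mathcal P_\nu$, the least violation thus records how many eigenvalues are unstable, and gives no indication of how far they are from the imaginary axis.

**Remark 7.** For a controllable state feedback plant, $\mathcal P_1$ is nonempty by pole placement. For $B=C=I$, all of $\mathcal P_1,\dots,\mathcal P_m$ are nonempty.

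More generally, consider any plant that has a stabilizing gain. Suppose that $A_{F^*}$ has a simple zero eigenvalue and that its other eigenvalues are stable. The left and right null vectors satisfy $B^\top w\ne0$ and $Cv\ne0$, since otherwise zero would be an eigenvalue for every gain. So this eigenvalue has the nonzero gradient $B^\top w(Cv)^\top/(w^\top v)$. Near $F^*$ the boundary of the stabilizing set is therefore a hypersurface, and its whole unstable side lies in $\mathcal P_1$.

We show next that these minimizers attract the restoration phase. The proof follows the usual pattern of capture theorems for descent methods, see [1].

**Theorem 8.** *Let the closed ball $U$ with center $\bar F$ and radius $3r$ lie in $\mathcal P_\nu$, and let $\kappa$ be as in (8). Let $\{y_j\}$ satisfy (6), with $\|F_0-\bar F\|\le r$ and $\|F_{j+1}-F_j\|\le r$ for all $j$. If*

$$16\big(1+2b\kappa\,\theta(y_0)\big)^2\big(\theta(y_0)-\sqrt\nu\big)\le ar^2,\tag{11}$$

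*then $\{y_j\}$ converges to an infeasible local minimizer of $\theta$.*

*Moreover, there is a neighborhood of $(\bar F,L_{\bar F})$, depending on $a$, $b$ and $\rho^{\max}$, with the following property. If such a sequence starts in it, then (11) holds and $QP(y_j,\rho)$ is infeasible for all $j$ and all $\rho\le\rho^{\max}$. In that case the restoration phase fails.*

**Proof.** Put $\delta_j=\theta(y_j)-\sqrt\nu$ and $t=1/(1+2b\kappa\theta(y_0))$. Suppose that $\|F_j-F_0\|\le r$. Then $F_j,F_{j+1}\in U$, and so $\delta_j,\delta_{j+1}\ge0$. Take $L=L_j+t(L_{F_j}-L_j)$ in (6). Convexity and (8) give

$$\delta_{j+1}+a\|F_{j+1}-F_j\|^2\le(1-t)\delta_j+bt^2\kappa\,\theta(y_0)\delta_j\le(1-t/2)\delta_j.$$

If this holds for all $j\le i$, then by (11)

$$\sum_{j=0}^i\|F_{j+1}-F_j\|\le\sqrt{\delta_0/a}\,\sum_{j\ge1}(1-t/4)^j\le\frac4t\sqrt{\delta_0/a}\le r.$$

By induction, both estimates hold for all indices. Thus $F_j$ converges to some $F_\infty\in U$ and $\delta_j\to0$. By (8), $L_j\to L_{F_\infty}$, and Theorem 6 applies to the limit.

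For the second assertion, let $F\in\mathcal P_\nu$ and let $d$ be feasible for (4). The inner product of the equality constraint with $\Pi$ gives

$$0=\nu+S\cdot\big(E^\top(L+d_L)E\big)+2\operatorname{tr}(E^\top DLE)\ge\nu-2\|D\|\,\|L-L_F\|,$$

where we used $L_FE=0$. Hence $\|L-L_F\|\ge c/\rho^{\max}$. On the other hand, $\|L_j-L_{F_j}\|^2\le\kappa\theta(y_0)\delta_0$ for all $j$. Since $\delta_0\to0$ as $y_0\to(\bar F,L_{\bar F})$, the assertion follows. $\square$

**Remark 9.** The attraction does not require a special choice of $L_0$. Given $b$, a gain $F_0\in\mathcal P_\nu$ and any $L_0$, condition (11) holds for all large $a$. So does the bound on the steps, since $a\|F_{j+1}-F_j\|^2\le\theta(y_0)$. Replacing $(B,F)$ by $(sB,F/s)$ leaves $\theta$ unchanged and has the effect of replacing $a$ by $a/s^2$. For fixed $(a,b)$, a change of input units therefore produces convergence to an infeasible minimizer from any prescribed $L_0$.

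**Remark 10.** Two natural changes do not remove the infeasible minimizers.

First, one may confine $L$ to the semidefinite cone, both in the routine and in (6). The proofs then work with $L'=L$, and the terms $e\operatorname{tr}S$ disappear. Theorems 6 and 8 hold for this restricted problem even without the trace condition in (7).

Second, one may use another norm $|\cdot|$ for $H$ in (1). The least violation need no longer be locally constant in $F$, but for $B=C=I$ infeasible local minimizers still exist. Let $H_*$ attain $c_*=\min\{|H|;\ \lambda_1(H)\ge1\}$, and let $H_*w=w$ with $\|w\|=1$. Choose

$$A_F=\lambda ww^\top+\tfrac12(H_*-I),\qquad L=I-ww^\top,\qquad0<\lambda<1/(2c_*).$$

Then $H=H_*$, $G\preceq0$, and the violation is $c_*$. At nearby points $A_F$ has a real eigenvalue $\lambda'\in(0,1/(2c_*))$. Its left eigenvector shows that $\lambda_1(H)\ge1-2\lambda'e$, where $e=\lambda_1(G)_+$. The violation is thus at least $c_*(1-2\lambda'e)+e\ge c_*$.

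Below the level 1 there is a second obstruction, which lies at infinity. We use the classical substitution $Y=FL$, see [4].

**Proposition 11.** *Let $C=I$ and suppose that a stabilizing gain exists. Then $\theta$ has no infeasible local minimizer with value below 1. However, there is a curve of infeasible points on which $H=0$, $\theta\to0$ and $f\to-\infty$. Every continuous path from this curve to the feasible set contains a point with $\theta\ge1$.*

**Proof.** In the variables $(Y,L)$ the function $\theta$ is convex, with minimum zero. Where $\theta<1$, the matrix $L$ is nonsingular, so these variables are local coordinates. This proves the first assertion.

Let $(F_0,L_0)$ be feasible, take $v=Bz\ne0$, and put

$$L(t)=L_0-t\,vv^\top,\qquad Y(t)=F_0L_0+t\,z(Av)^\top.$$

The matrix $AL(t)+BY(t)$ differs from $A_{F_0}L_0$ by a skew-symmetric matrix. For $t>t_0:=1/(v^\top L_0^{-1}v)$, the matrix $L(t)$ has one negative eigenvalue $-e(t)$, which tends to zero as $t\downarrow t_0$. By interlacing, its other eigenvalues are positive and bounded away from zero. With $F(t)=Y(t)L(t)^{-1}$ we therefore have $H=0$ and $\theta=e(t)$.

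Let $w$ be a unit eigenvector for $-e(t)$. The equation $w^\top Hw=0$ reads

$$2w^\top BYw=-1+2e(t)\,w^\top Aw,$$

so $\|Yw\|\ge c$ for $t$ near $t_0$. Hence

$$f=\operatorname{tr}L+\operatorname{tr}(YL^{-1}Y^\top)\le O(1)-c/e(t)\to-\infty.$$

Finally, a path to the feasible set passes through a singular $L$, where $\theta\ge1$ by Lemma 1. $\square$

In particular, for these plants the penalty function $f+\mu\theta$ of Correa and Ramírez [5] is unbounded below for every $\mu$.

## 5 Convergence results

Up to and including Remark 16 we assume the following hypotheses, called (A):

(i) $\beta u<1$ and the gain of $x_0$ is stabilizing.

(ii) The restoration routine is of type $(a,0)$.

(iii) $\|W_k\|_2\le M$ for all $k$.

**Lemma 12.** *Under (A), restoration never fails, and a call at iteration $k$ returns $(F_k,L_{F_k})$. Every iterate has a stabilizing gain and satisfies $G(x_k)\prec0$.*

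**Proof.** If the gain $F$ of $y_0$ is stabilizing, the right-hand side of (6) is zero. So $y_1=(F,L_F)$. This point is feasible, and hence meets both requirements of the restoration phase. The point $y_0$ itself can be returned only at the first call, since later its own pair is in the filter.

Every iterate satisfies $\|H(x_k)\|\le\beta u<1$. It has $L_k\succeq0$ if it comes from (4), and by induction it has a stabilizing gain if it comes from restoration. Lemma 1(a) completes the proof. $\square$

In particular $\theta_k=\|H(x_k)\|$, and (3) holds at all iterates. The next lemma is a version of [8, Lemma 13 and Corollary 14], whose argument goes back to [7]. The constants obtained there from compactness are replaced here by powers of $f_k$.

**Lemma 13.** *Assume (A) and let $\alpha=2p+11$, with $p$ from Lemma 2. There is $R$ such that every $\theta$-type iteration with $f_k\ge R$ satisfies*

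$$\theta_k>f_k^{-\alpha}\sqrt{\tau_{k-1}}.$$

**Proof.** We drop the index $k$ and write $\tau=\tau_{k-1}\in(0,u]$. The constants in $O(\cdot)$ do not depend on $k$. Suppose that $f$ is large and $\theta\le f^{-\alpha}\sqrt\tau$. Put $\rho_*=f^{-p-6}\sqrt\tau$. Since $\rho_*<\bar\rho$, repeated halving of the initial radius gives a value $\rho\in(\rho_*/2,\rho_*]$. For this value,

$$\theta\le2\rho f^{-p-5}.\tag{12}$$

By Lemmas 1 and 2, we have $\|\mathcal L_F^{-1}\|=O(f)$, $\|L-L_F\|=O(\theta f)$ and $J(F)-f=O(\theta f)$. Thus $\|\nabla J(F)\|\ge(2f)^{-p}$. Let $\Phi=-\nabla J(F)/\|\nabla J(F)\|$ and

$$s(L)=\Big(\Phi,\ -\mathcal L_F^{-1}\big(B\Phi CL+L(B\Phi C)^\top\big)\Big).$$

Then $DH(x)s(L)=0$ and $\|s(L)\|=O(f^2)$. For fixed $F$, the number $\nabla f(F,L)^\top s(L)$ is a linear function of $L$ with norm $O(f^3)$. At $L=L_F$ it equals $-\|\nabla J(F)\|$. Therefore

$$\nabla f(x)^\top s(L)\le-(2f)^{-p}+O(\theta f^4).$$

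Consider $d=(0,L_F-L)+\rho f^{-3}s(L)$. It satisfies the equality in (4), and $\|d\|=O(\rho/f)$ by (12). Since $L\succeq(c/f)I$ and $\rho$ is small, $d$ is feasible for $QP(x,\rho)$. Moreover, for large $f$,

$$q(d)\le O(\theta f)-\rho f^{-3}\big((2f)^{-p}-O(\theta f^4)\big)+O(\rho^2)\le-\rho f^{-p-4}.$$

Let $\hat d$ be optimal for this radius. By (5), $\theta(x+\hat d)=O(\rho^2)$, which is at most $\beta\tau$. So $x+\hat d$ is acceptable to the filter. The objective is a cubic polynomial, so by (3) its Hessian near $x$ is $O(f)$. Since $f\rho^2=O(\rho f^{-p-5})$, we get

$$f(x+\hat d)+\gamma\theta(x+\hat d)\le f+q(\hat d)+O(f\rho^2)\le f+\sigma q(\hat d).$$

Hence $\hat d$ is accepted if this radius is reached. At this radius and at all larger ones, the subproblem is feasible and has negative optimal value. The iteration is therefore not of $\theta$-type. $\square$

We now bound the increase of $f$ in one iteration. The idea is that a step between two nearly feasible points can be prolonged far in both directions before $L$ becomes singular. Define

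$$\Gamma_0=\begin{cases}1&\text{if }n_u=1\text{ or }n_y=1,\\ \big(1+\sqrt n\,\|C\|_2\,\rho^{\max}\big)^2&\text{otherwise.}\end{cases}$$

**Lemma 14.** *Assume (A). For every $\Gamma>\Gamma_0$ there is $\bar\theta>0$ such that every $\theta$-type iteration with $\theta_k\le\bar\theta$ satisfies $f_{k+1}\le\Gamma f_k$.*

**Proof.** After a restoration, $f_{k+1}=J(F_k)\le f_k/(1-\theta_k)$ by (2). So let $x_{k+1}=x_k+d$, and suppose that $f_{k+1}>f_k$ and $\theta_k\le1/4$. Acceptability gives $\theta_{k+1}\le\beta\theta_k$. Write $x_k=(F,L)$ and put $\eta=2\sqrt{\theta_k}\in(0,1]$. For $|t|\le1/\eta$, identity (5) yields

$$\|H(x_k+td)\|\le(1+|t|+t^2)\,\theta_k\le3/4.$$

By Lemma 1(a), $L+td_L$ is nonsingular on this interval, and hence positive definite. Thus

$$-\eta L\preceq d_L\preceq\eta L.\tag{13}$$

The number $\sqrt{f_k}$ is the norm of the matrix obtained by stacking $L^{1/2}$ and $FCL^{1/2}$. So (13) and the triangle inequality give

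$$f_{k+1}\le(1+\eta)\big(\sqrt{f_k}+\|d_FCL^{1/2}\|\big)^2.\tag{14}$$

For any plant, $\|d_FCL^{1/2}\|\le\sqrt n\,\|C\|_2\,\rho^{\max}\sqrt{f_k}$. This settles the second case in the definition of $\Gamma_0$.

Now let $n_u=1$ or $n_y=1$. Then $DL$ has rank at most one, so

$$\|DL+LD^\top\|^2=2\|DL\|^2+2(\operatorname{tr}DL)^2\ge\|DL\|^2.$$

By (4), $DL+LD^\top=-H(x_k)-\mathcal L_F(d_L)$. By (13),

$$\|A_Fd_L\|\le\eta\,\|A_FL^{1/2}\|\,\|L^{1/2}\|_2=O(\eta f_k).$$

Also $\theta_k=O(\eta f_k)$, because $f_k\ge c$. Hence $\|DL\|=O(\eta f_k)$. As $B$ has full column rank, the same bound holds for $\|d_FCL\|$. Therefore

$$\|d_FCL^{1/2}\|^2\le\|d_FCL\|\,\|d_FC\|=O(\eta f_k),$$

and (14) gives $f_{k+1}\le(1+O(\sqrt\eta))f_k$. $\square$

These two lemmas allow us to remove the compactness assumption.

**Theorem 15.** *Assume (A). Suppose that $n_u=1$, or $n_y=1$, or $\rho^{\max}$ is so small that $\beta\,\Gamma_0^{2\alpha}<1$. Then restoration never fails and the iterates are bounded. The algorithm either stops at a critical point of (SOF) or generates a sequence with a critical accumulation point.*

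**Proof.** By Lemma 12, inequality (3) and Theorem 3(c), it suffices to show that $\{f_k\}$ is bounded. Suppose it is not. In each of the three cases we can fix $\Gamma>\Gamma_0$ with $\beta\Gamma^{2\alpha}<1$.

Only $\theta$-type iterations increase $f$, so there are infinitely many of them. Since $f_k>0$, their $\theta$-values tend to zero by Theorem 3(b). Lemma 14 then gives $f_{k+1}\le\Gamma f_k$ for all large $k$.

For large $j$, let $k(j)$ be the first index $k$ with $f_{k+1}>\Gamma^j$. This iteration is of $\theta$-type, and

$$f_{k(j)}>\Gamma^{j-1},\qquad f_i\le\Gamma^j\quad\text{for all }i\le k(j).$$

In particular $k(j+1)>k(j)$ and $f_{k(j+1)}>f_{k(j)}$. Acceptability forces $\theta_{k(j+1)}\le\beta\theta_{k(j)}$, so

$$\theta_{k(j)}=O(\beta^j).\tag{15}$$

On the other hand, let $i\le k(j)$ be the first index with $\tau_i=\tau_{k(j)}$. Since $\tau_{k(j)}<u$, iteration $i$ is of $\theta$-type and $\theta_i=\tau_i<\tau_{i-1}$. If $i<k(j)$, then $\theta_{k(j)}\ge\theta_i>\beta\theta_i$, so acceptability gives $f_i\ge f_{k(j)}$. The last inequality also holds when $i=k(j)$. Thus $\Gamma^{j-1}<f_i\le\Gamma^j$.

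When $\Gamma^{j-1}\ge R$, Lemma 13 gives $\theta_i>f_i^{-\alpha}\sqrt{\theta_i}$. Consequently

$$\theta_{k(j)}\ge\theta_i>\Gamma^{-2\alpha j}.\tag{16}$$

Since $\beta\Gamma^{2\alpha}<1$, estimates (15) and (16) contradict each other for large $j$. $\square$

**Remark 16.** For any plant and any $\rho^{\max}$, the conclusion also holds if $u$ is small enough, depending on the starting gain $F_0$ and the other data. Take $\Gamma=2\Gamma_0$. The constants $R$ and $\bar\theta$ can be chosen uniformly for $u\le1$. Fix $j$ with $\Gamma^{j-1}\ge\max\{R,2J(F_0)\}$ and let $u\le\min\{\bar\theta,\Gamma^{-2\alpha j}\}$. Then $f_1\le2J(F_0)$ and $f_{k+1}\le\Gamma f_k$ for all $k$. If $f_k$ ever exceeded $\Gamma^j$, estimate (16) would contradict $\theta_{k(j)}\le\beta u$.

Finally, we show that the constant 1 in hypothesis (i) cannot be increased. In the example, one successful step crosses the stability boundary. Restoration then leads to the region described in Proposition 11.

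**Theorem 17.** *Fix any parameters of the algorithm with $\beta u>1$, the initial radius $\rho_1\in[\bar\rho,\rho^{\max}]$ of the first iteration, and constants $a>0$, $b\ge0$, $M>0$. There are a plant with $m=n_u=n_y=1$ and a feasible starting point with the following properties.*

1. *Problem (SOF) has exactly one critical point, which is its global minimizer.*
2. *Every run with $\|W_k\|_2\le M$ and a restoration routine of type $(a,b)$ ends in a failed restoration phase. No iterate after $x_1$ has a stabilizing gain.*

**Proof.** Choose $t>1$ so close to 1 that

$$2t^2-1\le\beta u,\qquad(t-1)^2(t+1)<1-\sigma t,\qquad t^2-1<2\sigma.\tag{17}$$

Put $\varepsilon=t-1$ and $\phi=\rho_1/t$. Next choose $\ell\in(0,\phi]$ so small that $\omega:=2\ell/\varepsilon$ satisfies

$$\omega\le\tfrac12,\qquad\omega<\frac{a\phi^2\varepsilon^2}{16},\qquad b\ell^2\Big(t+1+\frac1\varepsilon\Big)^2\le\frac\omega2.\tag{18}$$

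A large number $\Lambda$ will be chosen last. Let $A=0$, and define $B,C>0$ by $2BC\phi\ell=1$ and $C^2\phi^2\ell=\Lambda$. The stabilizing gains are the negative ones. On them $J(F)=(1+C^2F^2)/(2BC|F|)$ is strictly convex, with minimizer $-1/C$. This proves the first assertion.

Write $F=\phi\xi$ and $L=\ell\zeta$. Then

$$f=\ell\zeta+\Lambda\xi^2\zeta,\qquad\theta=|1+\xi\zeta|+\max\{0,\ \xi\zeta,\ -\ell\zeta\}.$$

With $\zeta^+=\zeta+d_\zeta$, the constraints of (4) become

$$\xi\zeta^++\zeta d_\xi+1=0,\qquad\zeta^+\ge0,\qquad\phi|d_\xi|\le\rho,\qquad\ell|d_\zeta|\le\rho.\tag{19}$$

As $\Lambda\to\infty$, the functions $f/\Lambda$ and $q/\Lambda$ tend to $\xi^2\zeta$ and $2\xi\zeta d_\xi+\xi^2d_\zeta$, together with their first derivatives. The convergence is uniform on bounded sets and over all admissible $W$. We start at the feasible point $(\xi,\zeta)=(-1,1)$, which is then $x_1$.

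*First iteration.* The feasible steps are $d_\xi=d_\zeta=s$ with $-1\le s\le t$, and $q/\Lambda\to-s$. For large $\Lambda$, the step $d=0$ is not critical and the solution is $s=t$. The trial point is $(t-1,t+1)$, where $\theta=2t^2-1\le\beta u$. In the limit, $f/\Lambda$ falls from 1 to $(t-1)^2(t+1)$. By (17), all tests are passed for large $\Lambda$. Thus $x_2=(\varepsilon,t+1)$, and its gain is not stabilizing.

*Second iteration.* For every $d$ satisfying (19) at $x_2$,

$$2\xi\zeta d_\xi+\xi^2d_\zeta=-2\xi-\xi^2(\zeta^++\zeta)\le-2\varepsilon.$$

So $q(d)/\Lambda\le-2\varepsilon+o(1)$, uniformly for $\rho\le\rho^{\max}$. Since $\zeta^+\ge0$, we have $f(x_2+d)\ge0$. By (17),

$$\frac{f(x_2)+\sigma q(d)}{\Lambda}\le\varepsilon(t^2-1-2\sigma)+o(1)<0$$

for large $\Lambda$, which we now fix. Every trial step is therefore rejected. The subproblem becomes infeasible for small $\rho$, because (19) requires $\zeta|d_\xi|\ge1$. Restoration is called at $x_2$.

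*The restoration phase.* Let $\mathcal T=\{\xi>0,\ \theta\le\omega\}$. At points of $\mathcal T$,

$$\zeta<0,\qquad\tfrac12\le\xi|\zeta|\le\tfrac32,\qquad|\zeta|\le2/\varepsilon,\qquad\xi\ge\varepsilon/4.\tag{20}$$

At $x_2$, the choice $\zeta=-1/\varepsilon$ and (18) show that the right-hand side of (6) is at most $\omega$. The same bound holds at any point of $\mathcal T$, by taking $L=L_j$. In both cases, the next point of the routine has $\theta\le\omega$, and by (18) its coordinate $\xi$ changes by less than $\varepsilon/4$. It therefore lies in $\mathcal T$. So a restoration phase called at $x_2$ or in $\mathcal T$ either fails or returns a point of $\mathcal T$.

*Later iterations.* Let $x_k\in\mathcal T$, so that $f_k<0$ and $\theta_k\le1/2$. A step satisfying (19) has $d_\xi\ge1/|\zeta|$ and $\zeta^+\ge0$. The trial point thus has $\theta\ge1$ and $f\ge0$, and it is not acceptable to $(\theta_k,f_k)$. The radius is halved until the subproblem is infeasible. Then $(\theta_k,f_k)$ enters the filter and restoration is called again.

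Any returned point has a feasible subproblem, and hence $|\zeta|\ge\phi/\rho^{\max}$. By (20), the returned points lie in a bounded set, and they satisfy $\theta\ge\ell\phi/\rho^{\max}$. All of them enter the filter. By Theorem 3(b) there are only finitely many, so some restoration phase fails. $\square$

**Remark 18.** The theorem includes the choice $W_k=I$ made in [8]. Also, $\omega$ can be made arbitrarily small. An implementation with a fixed tolerance on $\theta$ would then regard the points of $\mathcal T$ as feasible, although their gains destabilize the plant.

## 6 Conclusions

For (SOF), the infeasible local minimizers anticipated in [8] occur over open sets of gains, even for state feedback. For single-input and single-output plants, with a stabilizing start, bounded model Hessians and exact minimization in $L$, the threshold for guaranteed convergence is $\beta u=1$. Below it, both the compactness assumption and the failure outcome can be deleted from the convergence theorem of [8]. Above it, failure can occur from a feasible point.

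The failure results concern routines that satisfy (6). They do not cover a routine that returns to a stored feasible point, and we do not claim that the derivative-free routine used in [8] satisfies (6). We leave open the boundary case $\beta u=1$. We also do not know whether (A) alone gives bounded iterates for plants with several inputs and several outputs.
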